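# Hardness of Adaptively Rescaled Solutions for Concave Penalized Logistic Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

The majorization minimization by coordinate descent (MMCD) algorithm of Jiang and Huang fits a concave penalized logistic regression by replacing the working weights with their upper bound 1/4. It belongs to a family of coordinate updates in which the concavity of the penalty is measured relative to a weighted scaling factor. Adaptive rescaling, which uses the exact weights, is another member. We show that within this family no tightening of the bound preserves the guarantees of MMCD.

Fix the SCAD or MCP penalty, its concavity, and a Lipschitz weight function between the exact weights and 1/4. For the constant weight function, the fixed point equations can be solved to any fixed accuracy in polynomial time. For every other one, solving them to a sufficiently small constant accuracy is PPAD-hard, even if the design is nearly orthonormal and only the selected variables are wanted. For adaptive rescaling we find the exact threshold. With penalty level $\lambda$, an error of $\varepsilon\lambda$ is attained by a Lasso fit for every $\varepsilon>1/2$, and is PPAD-complete to attain for every fixed $0<\varepsilon<1/2$. For every nonconstant weight function we also construct data and starting values for which the iteration cycles through exponentially many models.

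**Keywords:** adaptive rescaling, coordinate descent, logistic regression, minimax concave penalty, PPAD, variable selection

## 1 Introduction

Concave penalties are used in variable selection because they remove the bias that the Lasso (Tibshirani (1996)) puts on large coefficients. The standard examples are the smoothly clipped absolute deviation (SCAD) penalty (Fan and Li (2001)) and the minimax concave penalty (MCP) (Zhang (2010)). In a linear model with standardized covariates, coordinate descent handles both by a closed form thresholding rule.

In a logistic model, the curvature of the loss along a coordinate, called the scaling factor, depends on the current fit. It may fall below the concavity of the penalty, and the thresholding rule then breaks down. Breheny and Huang (2011) responded with adaptive rescaling, which makes the concavity proportional to the scaling factor. This is the method of their R package `ncvreg`, and it was adopted by Yu and Feng (2012). Jiang and Huang (2012) objected that the concavity actually applied is then unknown in advance. Their MMCD algorithm replaces the scaling factor with the constant bound $1/4$ of Böhning and Lindsay (1988).

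The constant bound is crude when fitted probabilities are far from $1/2$, and sharper bounds are available (Jaakkola and Jordan (2000); Anceschi *et al* (2024)). It is therefore natural to look for a compromise: a weight function tighter than $1/4$ that lets the concavity follow the data and still gives a tractable problem.

We prove that, in the worst case, there is no such compromise. For every nonconstant Lipschitz weight function between the exact weights and $1/4$, solving the rescaled equations to a small constant accuracy is PPAD-hard. The class PPAD (Papadimitriou (1994)) has Nash equilibrium as a complete problem (Daskalakis, Goldberg and Papadimitriou (2009)) and is believed not to admit polynomial algorithms. For adaptive rescaling our bound is sharp. The derivative of the penalty lies in $[0,\lambda]$, and replacing it by the midpoint $\lambda/2$ makes an error of at most $\lambda/2$. Guaranteeing any smaller constant multiple of $\lambda$ is PPAD-hard.

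Section 2 defines the rescaled solutions. Section 3 contrasts constant and nonconstant weights and compares the results with earlier work. Section 4 gives the threshold for adaptive rescaling. Section 5 gives examples of cycling, which need no complexity assumption. Section 6 contains concluding remarks. The proofs are in the Appendix.

## 2 Rescaled solutions for concave penalized logistic regression

The data are $(y_i,\boldsymbol x_i)$, $1\le i\le n$, with $y_i\in\{0,1\}$, $x_{i0}=1$ and $n^{-1}\sum_i x_{ij}^2=1$ for $1\le j\le p$. Let $\sigma(t)=1/(1+e^{-t})$. The loss and the scores are

$$\ell(\boldsymbol\beta)=\frac1n\sum_{i=1}^n\{\log(1+e^{\boldsymbol x_i^T\boldsymbol\beta})-y_i\boldsymbol x_i^T\boldsymbol\beta\},\qquad U_j(\boldsymbol\beta)=\frac1n\sum_{i=1}^n x_{ij}\{y_i-\sigma(\boldsymbol x_i^T\boldsymbol\beta)\}.$$

Both penalties satisfy $\rho(0)=0$ and $\rho'(t)=\lambda r(t/\lambda)$ for $t\ge0$, where

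$$r(t)=\min\{1,\kappa(\gamma-t)_+\}.$$

For MCP, $\gamma>1$ and $\kappa=1/\gamma$. For SCAD, $\gamma>2$ and $\kappa=1/(\gamma-1)$. Thus $0<\kappa<1$. Throughout, the penalty and a rational $\gamma$ are fixed but arbitrary.

Put $R(t)=\{\operatorname{sgn}(t)r(|t|)\}$ for $t\ne0$ and $R(0)=[-1,1]$. The thresholding operator $\Theta(\tau)$ is the unique $t$ with $\tau-t\in R(t)$. It is Lipschitz with constant $1/(1-\kappa)$, vanishes exactly on $[-1,1]$, and satisfies

$$\Theta(\tau)=\tau-\frac{\kappa}{1-\kappa}(\gamma-\tau)_+\quad\text{for $\tau$ in a neighborhood of }[\gamma,\infty).\tag{1}$$

A *weight function* is a Lipschitz function $w$ on $\mathbb R$ with $\sigma'\le w\le1/4$. It defines the scaling factors

$$\delta_j(\boldsymbol\beta)=\frac1n\sum_{i=1}^n w(\boldsymbol x_i^T\boldsymbol\beta)x_{ij}^2 .$$

A sweep of rescaled coordinate descent performs the updates

$$\beta_0\leftarrow\beta_0+\frac{U_0}{\delta_0},\qquad \beta_j\leftarrow\frac{\lambda}{\delta_j}\,\Theta\Big(\frac{\delta_j\beta_j+U_j}{\lambda}\Big),\quad j=1,\dots,p,\tag{2}$$

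with $U_j$ and $\delta_j$ evaluated at the current point. The family includes the following choices.

(a) The exact weight $w=\sigma'$ gives adaptive rescaling, defined for both penalties by Breheny and Huang (2011, Section 3.2).

(b) The constant weight $w\equiv1/4$ gives the MMCD algorithm for the penalty $4\rho(t/4)$. For MCP this is again an MCP, with parameter $4\gamma>4$, which is exactly the range allowed by Jiang and Huang (2012). For SCAD, both knots are multiplied by four.

(c) Intermediate choices include the Jaakkola–Jordan weight $\tanh(t/2)/(2t)$ and the truncated weights $\max\{\sigma',c\}$ with $0<c<1/4$.

We call $\boldsymbol\beta$ an *$\varepsilon$-solution* if

$$|U_0(\boldsymbol\beta)|\le\varepsilon\lambda,\qquad \operatorname{dist}\big(U_j(\boldsymbol\beta),\,\lambda R(\delta_j(\boldsymbol\beta)\beta_j/\lambda)\big)\le\varepsilon\lambda,\quad 1\le j\le p.\tag{3}$$

The $0$-solutions are the fixed points of (2). Equivalently, they are the points that are stationary for the *frozen criterion*

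$$Q_{\boldsymbol\delta}(\boldsymbol\beta)=\ell(\boldsymbol\beta)+\sum_{j=1}^p\delta_j^{-1}\rho(\delta_j|\beta_j|)$$

when the constants $\delta_j$ equal their own scaling factors.

In complexity statements, the data and $\lambda$ are rational and $\varepsilon$ is a fixed rational number. The size of an instance is its bit length plus $1/\lambda$.

## 3 Constant and nonconstant majorization

### 3.1 What the MMCD algorithm achieves

We first record the upper bounds against which the lower bounds are measured. They follow from standard descent and fixed point arguments.

**Theorem 1.** *Let $w$ be a weight function and $\varepsilon>0$.*

*(a) If $w\equiv1/4$, then one of the first $\lceil2(p+1)/\{(1-\kappa)\varepsilon^2\lambda^2\}\rceil$ sweeps of (2), started at zero, ends at an $\varepsilon$-solution.*

*(b) If $\varepsilon>1/2$, then one of the first $\lceil2(p+1)/\{(\varepsilon-1/2)^2\lambda^2\}\rceil$ sweeps of MMCD for the Lasso with penalty level $\lambda/2$, started at zero, ends at an $\varepsilon$-solution.*

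*(c) An $\varepsilon$-solution always exists. If $w$ can be evaluated to any precision in polynomial time, finding one is in PPAD. In cases (a) and (b), one can be found in polynomial time.*

### 3.2 Complexity analysis

The next theorem shows that the constant weight is the only one for which a polynomial bound like that of Theorem 1(a) can be expected.

**Theorem 2.** *Let $w$ be a weight function other than the constant $1/4$. There is a constant $\varepsilon_0>0$, depending only on $w$ and the penalty with its parameter $\gamma$, such that finding the support $\{j\ge1:\beta_j\ne0\}$ of some $\varepsilon_0$-solution is PPAD-hard. This remains true for instances with the following properties.*

*(i) The covariates are centered, $n=O(p)$, $1/\lambda=O(\sqrt p)$, and the eigenvalues of $n^{-1}X^TX$ lie in $[0.99,1.01]$.*

*(ii) Every $\varepsilon_0$-solution has $(\delta_1,\dots,\delta_p)\in[1/8,1/4]^p$. For every fixed $\boldsymbol\delta$ in this box, $\min_{\beta_0}Q_{\boldsymbol\delta}$ is strictly convex in $(\beta_1,\dots,\beta_p)$.*

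By (i) and (ii), the difficulty is caused neither by collinearity nor by multiple local minima. It lies in finding scaling factors that reproduce themselves.

The mechanism is an asymmetry. Through the loss, $\beta_k$ acts on the equation for $\beta_j$ exactly as $\beta_j$ acts on the equation for $\beta_k$, because the Hessian is symmetric. Through $\delta_j$, the influence can run in essentially one direction. Together with the knot of the penalty at $\gamma\lambda$, this is enough to build logical gates with feedback.

The constant $\varepsilon_0$ has to depend on $w$. Indeed, $0\le r(Dt)-r(t)\le\kappa\gamma(1-D)$ for $0<D\le1$. Hence an $\varepsilon$-solution for the constant weight is an $\{\varepsilon+\kappa\gamma(1-4\inf w)\}$-solution for $w$.

### 3.3 Comparison with existing results

Breheny and Huang (2011) noted that their logistic algorithm has no convergence guarantee. Jiang and Huang (2012) and Yang, Asgharian and Bhatnagar (2020) observed failures to converge in simulations. These observations leave open whether damping, line search or better starting values could always repair the method. Theorems 2 and 3 concern the equations (3), so they cover all such repairs. We know of no earlier complexity lower bound for these equations.

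Chen *et al* (2017) proved strong NP-hardness of approximating the global minimum of concave penalized criteria. Here only first-order equations are to be solved, and Theorem 1(a) shows that this is easy without rescaling.

The closest result in spirit is that of Anagnostides *et al* (2026). They prove that finding a performatively stable point, a model that is optimal for the distribution it induces, is PPAD-hard even for strongly convex losses. Their reduction is free to choose the feedback map. In (3) the feedback is prescribed. It passes through the diagonal of a weighted Gram matrix of the same data that define the loss, and it changes only the concavity of the penalty.

Our reductions start from the Pure-Circuit problem of Deligkas, Fearnley, Hollender and Melissourgos (2022). The use of that problem for tight constants, and the implementation of its PURIFY gate by two thresholds, are their ideas.

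## 4 The sharp threshold for adaptive rescaling

The Lasso fit in Theorem 1(b) ignores both the concavity and the weights. For adaptive rescaling it is nevertheless the best that can be guaranteed in polynomial time, unless every problem in PPAD has a polynomial algorithm.

**Theorem 3.** *Let $w=\sigma'$. For MCP with any $\gamma>1$ and for SCAD with any $\gamma>2$, finding an $\varepsilon$-solution is PPAD-complete for every fixed $\varepsilon\in(0,1/2)$, and takes polynomial time for every fixed $\varepsilon>1/2$.*

The construction differs from that of Theorem 2, and we do not claim property (ii) for it. The derivative of the penalty must now be switched across almost all of $[0,\lambda]$. We spread the values of a covariate over many scales, so that its score is nearly linear in the logarithm of its coefficient while $\delta_j\beta_j$ stays small. Other coefficients then switch $\delta_j\beta_j$ between small and large values, and an auxiliary covariate cancels the effect of the switch on the score.

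## 5 Further example: cycling of the iteration

The first construction also shows, unconditionally, that no general convergence theorem holds for (2) with a nonconstant weight function.

**Theorem 4.** *Let $w$ be a weight function other than the constant $1/4$, and let $k\ge1$. There is an instance with $p=O(k)$ and properties (i) and (ii) of Theorem 2, and a nonempty open set of starting slopes, with the following property. Started there with $\beta_0=0$, the iteration (2) stays bounded and does not converge, and the supports after successive sweeps run periodically through $2^k$ different sets. For $k=1$ one can take $p=6$.*

## 6 Concluding Remarks

The constant majorization in MMCD was introduced to stabilize the updates and to save the cost of computing scaling factors. Within the family (2), it is also what separates polynomial time from PPAD-hardness.

The results are worst-case statements. The designs are sparse, with nonzero entries of order $\sqrt n$. The constant $\varepsilon_0$ and the oscillation in Theorem 4 are very small. The results do not apply to algorithms that adapt only the step length and keep the penalty fixed. We have not determined the threshold for intermediate weights such as that of Jaakkola and Jordan. Nor have we treated the log-linear model, in which no constant majorization is available.

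## References

Anagnostides, I., Chauhan, R., Panageas, I., Sandholm, T., and Yan, J. (2026) On the computational complexity of performative prediction. arXiv:2601.20180.

Anceschi, N., Castiglione, C., Rigon, T., Zanella, G., and Durante, D. (2024) Optimal and computationally tractable lower bounds for logistic log-likelihoods. arXiv:2410.10309.

Böhning, D., and Lindsay, B. G. (1988) Monotonicity of quadratic-approximation algorithms. *Ann Inst Stat Math* **40**(4), 641–663.

Breheny, P., and Huang, J. (2011) Coordinate descent algorithms for nonconvex penalized regression, with applications to biological feature selection. *Ann Appl Stat* **5**(1), 232–253.

Chen, Y., Ge, D., Wang, M., Wang, Z., Ye, Y., and Yin, H. (2017) Strong NP-hardness for sparse optimization with concave penalty functions. arXiv:1501.00622.

Daskalakis, C., Goldberg, P. W., and Papadimitriou, C. H. (2009) The complexity of computing a Nash equilibrium. *SIAM J Comput* **39**(1), 195–259.

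Deligkas, A., Fearnley, J., Hollender, A., and Melissourgos, T. (2022) Pure-Circuit: Strong inapproximability for PPAD. arXiv:2209.15149.

Etessami, K., and Yannakakis, M. (2010) On the complexity of Nash equilibria and other fixed points. *SIAM J Comput* **39**(6), 2531–2597.

Fan, J., and Li, R. (2001) Variable selection via nonconcave penalized likelihood and its oracle properties. *J Am Stat Assoc* **96**(456), 1348–1360.

Jaakkola, T. S., and Jordan, M. I. (2000) Bayesian parameter estimation via variational methods. *Stat Comput* **10**, 25–37.

Jiang, D., and Huang, J. (2012) Majorization minimization by coordinate descent for concave penalized generalized linear models. Manuscript, University of Iowa.

Papadimitriou, C. H. (1994) On the complexity of the parity argument and other inefficient proofs of existence. *J Comput Syst Sci* **48**(3), 498–532.

Tibshirani, R. (1996) Regression shrinkage and selection via the Lasso. *J R Stat Soc Ser B* **58**(1), 267–288.

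Yang, K., Asgharian, M., and Bhatnagar, S. (2020) Accelerated gradient methods for sparse statistical learning with nonconvex penalties. arXiv:2009.10629.

Yu, Y., and Feng, Y. (2012) APPLE: Approximate path for penalized likelihood estimators. arXiv:1211.0889.

Zhang, C. H. (2010) Nearly unbiased variable selection under minimax concave penalty. *Ann Stat* **38**(2), 894–942.

## 7 Appendix

We prove Theorem 1 first. We then describe the source problem and a way of turning weighted rows into data sets, and give the two constructions.

### 7.1 Proof of Theorem 1

(a) Let $Q$ be the frozen criterion with all $\delta_j=1/4$. By standardization, every second partial derivative of $\ell$ is at most $1/4$ in absolute value. Each update therefore minimizes a function that majorizes $Q$ along the coordinate, agrees with $Q$ at the current point, and is strongly convex with modulus $(1-\kappa)/4$. A step $\Delta_j$ thus lowers $Q$ by at least $(1-\kappa)\Delta_j^2/8$. Since $Q\ge0$ and $Q(\boldsymbol 0)=\log2<1$, one of the first $N$ sweeps has $\|\boldsymbol\Delta\|_2^2\le8/\{(1-\kappa)N\}$.

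For $j\ge1$ the update gives $U_j-\Delta_j/4\in\lambda R(\beta_j^{\rm new}/(4\lambda))$, where $U_j$ is evaluated just before the update. Likewise $U_0-\Delta_0/4=0$. By the end of the sweep, $U_j$ has moved by at most $\|\boldsymbol\Delta\|_1/4$. Each error in (3) is then at most

$$\tfrac12\|\boldsymbol\Delta\|_1\le\Big\{\frac{2(p+1)}{(1-\kappa)N}\Big\}^{1/2},$$

which proves (a).

(b) The same argument with $\kappa=0$ solves the Lasso equations at level $\lambda/2$ to within $(\varepsilon-1/2)\lambda$. Since $|r-1/2|\le1/2$ and $[-1/2,1/2]\subset R(0)$, the result is an $\varepsilon$-solution.

(c) In (a) and (b), suppose that the scores are computed with error at most $e$. The decrease per update is then at least $(1-\kappa)\Delta_j^2/16-4e^2/(1-\kappa)$, and the final errors grow by at most $e$. Polynomially many digits and sweeps therefore suffice.

For general $w$ and $\varepsilon$, put $\nu=(\varepsilon\lambda)^2/4$, $t_0=0$ and $t_j(\boldsymbol\beta)=\lambda r(\delta_j|\beta_j|/\lambda)$. With $S$ the soft-thresholding operator, define $F_j=S(U_j,t_j)/\nu$. Since $|U_j|\le1$, this is a self-map of $[-1/\nu,1/\nu]^{p+1}$. It has a Lipschitz constant of polynomial bit length, and a fixed point by Brouwer's theorem. When such a map can be evaluated to any precision in polynomial time, finding $\boldsymbol\beta$ with $\|F(\boldsymbol\beta)-\boldsymbol\beta\|_\infty$ below a given rational tolerance is in PPAD (Papadimitriou (1994); Etessami and Yannakakis (2010)).

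Given such a point, let $\boldsymbol\beta'$ be $F(\boldsymbol\beta)$ computed from accurate rational values of $U_j\in[-1,1]$ and $t_j\ge0$. By the definition of $S$ and Lipschitz continuity, $U_j(\boldsymbol\beta')-\nu\beta_j'$ is within $e$ of $\lambda R(\delta_j(\boldsymbol\beta')\beta'_j/\lambda)$, and within $e$ of zero for $j=0$. We can arrange that $e\le\min\{\varepsilon\lambda/2,\ \nu/(2p+2)\}$. Multiply by $\beta_j'$ and sum. Since $\eta\{y-\sigma(\eta)\}\le1/2$ for $y\in\{0,1\}$,

$$\nu\|\boldsymbol\beta'\|_2^2\le\sum_j\beta_j'U_j(\boldsymbol\beta')+e\|\boldsymbol\beta'\|_1\le1 .$$

Hence $\nu|\beta_j'|\le\sqrt\nu=\varepsilon\lambda/2$, and $\boldsymbol\beta'$ is an $\varepsilon$-solution. □

### 7.2 Circuits and weighted rows

An instance of Pure-Circuit consists of finitely many nodes, each the output of exactly one gate. Cycles are allowed. A solution gives each node a value in $\{0,1,\bot\}$, subject to the following rules.

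- A NOT or NOR gate has one or two inputs, respectively. Its output is 1 if all inputs are 0, and is 0 if some input is 1.
- A PURIFY gate has one input and two outputs. At least one output is in $\{0,1\}$. If the input is in $\{0,1\}$, both outputs equal it.

Let $I(v)$ be the set of inputs of the gate with output $v$. By Corollary 2.3 of Deligkas *et al* (2022), finding a solution is PPAD-complete even when $v\notin I(v)$ for all $v$ and each node belongs to at most two of the sets $I(v)$.

Put $\varphi(t)=4\sigma(t)-2=2\tanh(t/2)$ and $\omega(t)=2w(t)+2w(-t)$. The function $\varphi$ is odd and increasing, and

$$\tfrac12\min\{|t|,1\}\le|\varphi(t)|\le\min\{|t|,2\},\quad|\varphi(t)-t|\le|t|^3,\quad 1-t^2\le\varphi'(t)\le\omega(t)\le1.\tag{4}$$

A *system* in the variables $\boldsymbol b\in\mathbb R^p$ is a finite list of rows. Row $k$ has a weight $\mu_k>0$, a nonzero linear form $\boldsymbol a_k^T\boldsymbol b$ and a label $c_k\in[-2,2]$, all rational. Define

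$$G_j(\boldsymbol b)=\sum_k\mu_ka_{kj}\{c_k-\varphi(\boldsymbol a_k^T\boldsymbol b)\},\qquad D_j(\boldsymbol b)=\sum_k\mu_ka_{kj}^2\,\omega(\boldsymbol a_k^T\boldsymbol b).$$

We call $\mu_ka_{kj}^2$ the *share* of row $k$ in variable $j$. The system is *standardized* if the shares in each variable add up to one.

**Lemma 1.** *Fix $C>0$, $\nu\in(0,1/2]$ and a finite set of rationals. From a standardized system whose numbers lie in that set, one can construct in polynomial time an integer $m=O(\sqrt p)$ and a data set with $n=O(p)$, whose covariates are centered and have Gram matrix $\sum_k\mu_k\boldsymbol a_k\boldsymbol a_k^T$ after division by $n$. With $\lambda=1/(4m)$ and $\boldsymbol b=m(\beta_1,\dots,\beta_p)^T$, the following hold.*

*(a) For any slopes, $\ell$ is minimized over the intercept at $\beta_0=0$. There $U_0=0$, $U_j=\lambda G_j$ and $4\delta_j=D_j$, so (2) becomes $b_j\leftarrow\Theta(D_jb_j+G_j)/D_j$.*

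*(b) At an $\varepsilon$-solution with $\varepsilon\le1/2$, we have $|G_j|\le2$ and $|4\delta_j-D_j|\le\nu$ for all $j\ge1$. Moreover, $\operatorname{dist}(G_j,R(D_jb_j))\le\varepsilon+\nu$ whenever $|b_j|\le C$.*

*Proof.* Nonzero shares are bounded below, so each variable occurs in $O(1)$ rows and $\sum_k\mu_k=O(p)$. Choose a fixed even integer $L$ such that all $n_k=L\mu_k/2$ and $n_k(2+c_k)/4$ are integers. Choose $m$ with $m^2\ge2\sum_k\mu_k$.

For each row, take $n_k$ observations with covariate vector $m\boldsymbol a_k$, of which $n_k(2+c_k)/4$ have $y=1$. For each of these add its mirror image, with covariate vector $-m\boldsymbol a_k$ and response $1-y$. Add observations with zero covariates, half of them with $y=1$, until $n=Lm^2$. The covariates are centered and have the stated Gram matrix. With $\eta_k=\boldsymbol a_k^T\boldsymbol b$, direct substitution gives

$$\frac{U_j}{\lambda}=\sum_k\mu_ka_{kj}\Big\{c_k-\frac{\varphi(\eta_k+\beta_0)+\varphi(\eta_k-\beta_0)}2\Big\},\qquad 4\delta_j=2\sum_k\mu_ka_{kj}^2\{w(\beta_0+\eta_k)+w(\beta_0-\eta_k)\},$$

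and $\delta_j\beta_j/\lambda=4\delta_jb_j$.

A mirror pair contributes $\{\varphi(\eta_k-\beta_0)-\varphi(\eta_k+\beta_0)\}/(4n)$ to $U_0$, which has the sign of $-\beta_0$. The same holds for the zero observations, taken in pairs. This proves (a).

At least half of the observations are zero observations, so $|U_0|\ge|\varphi(\beta_0)|/8$. For large $m$, an $\varepsilon$-solution therefore has $\beta_0=O(1/m)$. Then $U_j/\lambda-G_j$ and $4\delta_j-D_j$ are $O(1/m)$, uniformly in $\boldsymbol b$. Since $r$ is Lipschitz and $R\subset[-1,1]$, part (b) follows once $m$ exceeds a constant. □

### 7.3 The construction for a nonconstant weight function

Since $w\not\equiv1/4$, there are rationals $\theta>0$ and $d$ with $0<d<1-\omega(\theta)$. Let

$$g(z)=\{1-\omega(\theta z)\}/d.$$

Then $g$ is Lipschitz, $0\le g\le1/d$, $g(0)=0$ and $g(1)>1$. Choose $\alpha\in(0,1/4)$ such that

$$g\le1/8\ \text{ on }[-\alpha,\alpha],\qquad g\ge1\ \text{ on }[1-\alpha,1+\alpha].\tag{5}$$

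Fix rationals $\varphi_0\in(0,\varphi(\theta\alpha))$ and $\varphi_1\in(\varphi(\theta(1-\alpha)),\varphi(\theta))$, and put $K=\kappa\gamma d/(1-\kappa)$. The rational $h>0$ is a sufficiently small constant, chosen last. Constants in $O(\cdot)$ depend neither on $h$ nor on the circuit.

Consider a network in which $1\le|I(v)|\le2$, each node belongs to at most two sets $I(v)$, and each node has one of the three types below. Here $v\in I(v)$ is allowed.

| Type of $v$ | $\chi_v$ | $q_v^+$ | $q_v^-$ |
|---|---|---|---|
| output of NOT or NOR | 1 | 1/2 | 1/4 |
| first output of PURIFY | 0 | 1/4 | 1/2 |
| second output of PURIFY | 0 | 1/2 | 3/4 |

The node is to compute the function

$$\Gamma_v(f)=\chi_v+4\{(f-q_v^+)_+-(f-q_v^-)_+\}\in[0,1].$$

Node $v$ has six variables: two pairs $(s_v^+,t_v^+)$ and $(s_v^-,t_v^-)$, and two indicators $o_v^0,o_v^1$. Define reference values and local coordinates by

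$$\bar s_v^\pm=\gamma(1+h^5dq_v^\pm),\quad \bar t_v^+=2\gamma+\chi_vKh^6/4,\quad\bar t_v^-=2\gamma,\qquad s=\bar s+h^5\xi,\quad t=\bar t+h^6\zeta.$$

There are three kinds of rows.

1. Each node has a *signal row* with weight $h^{13}$, label 0 and linear form
$$\theta z_v:=\frac{4\theta}{K}h^{-6}(t_v^+-t_v^-)+h^{-4}\sum_{u:\,v\in I(u)}(s_u^+-s_u^-)+o_v^0-o_v^1 .$$
Its share is $O(h)$ in each $t$, exactly $h^5$ in each $s$, and $h^{13}$ in each indicator that it contains.

2. Each pair $(s,t)$ has a *link row* with weight $h^{-7}$, label 0 and linear form $h^4(s+t)$. Its share is $h$ in both variables.

3. Each variable $b_j$ has a *private row* with linear form $h^4b_j$. Its weight $\mu=\{1-O(h)\}h^{-8}$ is chosen to make the system standardized, and its label is $B_j/(\mu h^4)=O(h^4)$.

Here, with $A_j$ the total share of the link and private rows in variable $j$,

$$B_s=A_s\bar s+h\bar t,\qquad B_t=A_t\bar t+h\bar s,\qquad B_{o^0}=1+h^{13}\varphi_0,\qquad B_{o^1}=1-h^{13}\varphi_1 .$$

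Put

$$f_v=\sum_{u\in I(v)}g(z_u)\in[0,2/d],\qquad J_v^0=\varphi_0-\varphi(\theta z_v),\qquad J_v^1=\varphi(\theta z_v)-\varphi_1 .$$

Whatever the values of the $z_v$, the signal rows contribute $O(h^9)$ to $G_s$ and $O(h^7)$ to $G_t$. Apply (4) to the other rows. For $\|\boldsymbol b\|_\infty=O(1)$, the variables of node $v$ satisfy

$$G_s=-\{1+O(h^5)\}(s-\bar s)-h(t-\bar t)+O(h^8),\qquad D_s=1-h^5df_v+O(h^8),\tag{6}$$

$$G_t=-\{1+O(h)\}(t-\bar t)-h(s-\bar s)+O(h^7),\qquad D_t=1+O(h),\tag{7}$$

$$G_o=1+h^{13}J-\{1+O(h^8)\}o,\qquad D_o=1+O(h^8).\tag{8}$$

A *perturbed update* of $b_j$ is a number

$$b_j'=\Theta(D_jb_j+G_j+e)/D_j\quad\text{with }|e|\le2h^{14}.$$

By the definition of $\Theta$, $b_j$ is a perturbed update of itself exactly when $\operatorname{dist}(G_j,R(D_jb_j))\le2h^{14}$.

**Lemma 2.** *There are constants $C_0$ and $C_1>2K/d+1$, independent of $h$, with the following property for all small $h$. If $|G_j|\le2$ for all $j$, then $\|\boldsymbol b\|_\infty\le C_0$. If in addition every $b_j$ is a perturbed update of itself, then $\boldsymbol b$ lies in the box*

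$$\Omega=\{\text{all }|\xi|\le C_1,\ \text{all }|\zeta|\le C_1,\ \text{all }|o|\le h^{12}\}.$$

*Proof.* Let $b_j$ be an indicator, or the member of a pair with the larger absolute value. In the second case, $s+t$ is zero or has the sign of $b_j$, so the link row acts in the same direction as the private row. In both cases

$$\{1-O(h)\}h^{-4}|\varphi(h^4b_j)|\le|B_j|+3,$$

and (4) bounds $|b_j|$. So (6)–(8) apply.

For an indicator, the argument of $\Theta$ is $1+O(h^{13}+h^8|o|)$. Since $\Theta(1)=0$, we get $o=O(h^{13})$.

For $t$, the argument is $2\gamma+O(h)$, where $\Theta$ is the identity. Thus $G_t=-e$, and (7) gives $|t-\bar t|=O(h|s-\bar s|+h^7)$.

For $s$, the argument is $\bar s-h(t-\bar t)+O(h^5)$. Since $\Theta(\bar s)=\bar s$ and $D_s=1+O(h^5)$, we get $|s-\bar s|=O(h|t-\bar t|+h^5)$.

The last two estimates together give $s-\bar s=O(h^5)$ and $t-\bar t=O(h^6)$. □

**Lemma 3.** *For $\boldsymbol b\in\Omega$,*

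$$z_v=\chi_v+\frac4K(\zeta_v^+-\zeta_v^-)+O(h),\tag{9}$$

*and the perturbed updates of the variables of node $v$ satisfy*

$$\xi'=-K(f_v-q)_++O(h),\qquad\zeta'=-\xi+O(h),\qquad o'=O(h^{13}),\tag{10}$$

*where $q=q_v^\pm$ for the pair $(s_v^\pm,t_v^\pm)$. Moreover, $o'\neq0$ implies $J\ge-O(h)$, and $o'=0$ implies $J\le O(h)$.*

*Proof.* In $\Omega$ we have $s_u^+-s_u^-=O(h^5)$, which gives (9).

By (6), the argument of $\Theta$ for $s$ is $\gamma-h^5\gamma d(f_v-q)+O(h^6)$. By (1), its image is

$$\gamma-h^5\gamma d(f_v-q)-h^5K(f_v-q)_++O(h^6).$$

Dividing by $D_s$ gives $s'=\bar s-h^5K(f_v-q)_++O(h^6)$.

For $t$, the operator $\Theta$ acts as the identity. Hence $t'=t+(G_t+e)/D_t=t-h^6(\zeta+\xi)+O(h^7)$.

For an indicator, the argument is $1+h^{13}\{J+O(h)\}$. The remaining claims follow because $\Theta$ is Lipschitz and vanishes exactly on $[-1,1]$. □

### 7.4 Proof of Theorem 2

Build the system of Section 7.3 from an instance of Pure-Circuit. Once $h$ is fixed, its numbers come from a fixed finite set. Apply Lemma 1 with $C=C_0$ and $\nu=h^{14}$, and let $\varepsilon_0=h^{14}$.

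Consider an $\varepsilon_0$-solution. By Lemma 1(b) and the first part of Lemma 2, every $b_j$ is a perturbed update of itself. Hence $\boldsymbol b\in\Omega$, and (9) and (10) give

$$z_v=\Gamma_v(f_v)+O(h).\tag{11}$$

In particular, $-\alpha\le z_v\le1+\alpha$.

Give node $v$ the value 0 if $o_v^0\ne0$, the value 1 if $o_v^1\ne0$, and the value $\bot$ otherwise. By Lemma 3 and the choice of $\varphi_0$ and $\varphi_1$, the first case forces $z_v<\alpha$ and the second forces $z_v>1-\alpha$. The assignment is therefore well defined, and it depends only on the support. By (5), value 0 implies $g(z_v)\le1/8$, and value 1 implies $g(z_v)\ge1$.

Conversely, if $\Gamma_v(f_v)=0$, then (11) gives $J_v^0=\varphi_0+O(h)$, so $v$ has value 0. If $\Gamma_v(f_v)=1$, then $J_v^1=\varphi(\theta)-\varphi_1+O(h)$, so $v$ has value 1.

We check the gates.

- *NOT and NOR.* If all inputs are 0, then $f_v\le1/4$ and $\Gamma_v=1$. If some input is 1, then $f_v\ge1$ because $g\ge0$, and $\Gamma_v=0$.
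- *PURIFY.* Both outputs see the same number $f=g(z_u)$. Input 0 gives $f\le1/8$, so both outputs are 0. Input 1 gives $f\ge1$, so both are 1. In any case, the first output is 1 if $f\ge1/2$, and the second is 0 if $f\le1/2$.

So the support yields a solution of the circuit.

For (i), the Gram matrix has unit diagonal, and each of its rows has $O(1)$ other nonzero entries, each $O(h)$. Gershgorin's theorem gives the bound on the eigenvalues. The rest of (i) is in Lemma 1.

The first claim of (ii) follows from (6)–(8) and Lemma 1(b). For the second, set $\beta_0=0$ by Lemma 1(a). Up to a positive factor, $Q_{\boldsymbol\delta}$ is then a convex function plus a sum of functions of the single variables $b_j$. The $j$th of these has generalized derivative

$$c\,h^{-4}\varphi(h^4b_j)+R(4\delta_jb_j),$$

where $c=1-O(h)$ is the share of the private row. This expression jumps upward at zero and has slope at least $1-\kappa-O(h)>0$ elsewhere on $[-2\gamma,2\gamma]$. Outside that interval, the second term vanishes and the first is strictly increasing. Strict convexity follows. □

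### 7.5 Proof of Theorem 3

By Theorem 1, only hardness remains. Fix $\varepsilon<1/2$ and a rational $\alpha>0$ with $\varepsilon+\alpha<1/2$. Let $N$ be a sufficiently large integer constant, and put $h=3/N$ and $Z=2^N$. Constants in $O(\cdot)$ do not depend on $N$ or on the circuit. Here $\omega=\varphi'=1-\varphi^2/4$, and for $t\ge0$,

$$2-\varphi(t)\le4e^{-t},\qquad\varphi'(t)\le4e^{-t},\qquad t\varphi'(t)\le2 .\tag{12}$$

*The network.* Take an instance of Pure-Circuit. For each PURIFY gate with input $u$ and outputs $v,v'$, introduce new nodes $\bar v,\bar v'$ and set

$$I(\bar v)=I(\bar v')=\{u\},\qquad I(v)=\{\bar v\},\qquad I(v')=\{\bar v'\}.$$

Give each node $\bar v'$ the threshold $q=1/2$, and every other node the threshold $q=1/2-\alpha$. Each node still belongs to at most two input sets.

*The rows.* Node $v$ has two variables $s_v,t_v$. Put

$$K_v=2^{-\lceil(2+q_v)/(2h)\rceil},\qquad T_v=K_v\sum_{u\in I(v)}s_u,\qquad W_v=Zs_v-Z^3t_v/h .$$

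For $k=1,\dots,N$, the node has a *ladder row* with linear form $2^{-k}s_v$, weight $h2^k$ and label 1. It also has two *gate rows* with linear forms $T_v+W_v$ and $T_v-W_v$, each with weight $h/Z$ and label 0.

*Standardization.* Multiply all weights and all variables by an integer $P$, and divide all vectors $\boldsymbol a_k$ by $P$. This leaves $G_j$ and $D_jb_j$ unchanged and divides the shares by $P$. Choose a constant $P$ for which the total share in each variable is below one.

Complete each total to one by a row with linear form $b_j/h$, label 0 and weight at most $h^2$. By (12), this changes $G_j$ and $D_jb_j$ by at most $2h$, and it preserves the sign of $D_jb_j$. Now apply Lemma 1 with $C=PZ$ and $\nu=h$.

In terms of the original rows and variables, an $\varepsilon$-solution of the resulting data set satisfies $|G_j|\le2+2h$ for all $j$, and

$$|G_{s_v}-r(D_{s_v}s_v)|\le\varepsilon+O(h)\quad\text{if }0<s_v\le Z.\tag{13}$$

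*The scores.* Let $E_v=\varphi(T_v+W_v)-\varphi(T_v-W_v)$. Then $G_{t_v}=Z^2E_v$, so $|E_v|\le3Z^{-2}$. The gate rows of $v$ contribute $-hE_v$ to $G_{s_v}$. Those of the nodes that read $v$ contribute at most $8h/Z$ in absolute value. Therefore

$$G_{s_v}=3-F(s_v)+O(h),\qquad F(s)=h\sum_{k=1}^N\varphi(2^{-k}s).$$

For $1\le s\le Z$, split the sums at $k=\log_2s$. Using (12) below that point and (4) above it gives

$$F(s)=2h\log_2s+O(h),\qquad h\sum_{k=1}^N2^{-k}s\,\varphi'(2^{-k}s)=O(h).\tag{14}$$

The function $F$ is increasing on $\mathbb R$, with $F(1)=O(h)$ and $F(Z)=6+O(h)$. The bound on $G_{s_v}$ gives $1-O(h)\le F(s_v)\le5+O(h)$. Hence $1<s_v<Z$, and (13) applies. With $z_v=2h\log_2s_v-2$, it reads

$$|1-z_v-r(D_{s_v}s_v)|\le\varepsilon+O(h).\tag{15}$$

*The scaling factors.* The number $\varphi(T_v)$ lies between $\varphi(T_v+W_v)$ and $\varphi(T_v-W_v)$. Since $\varphi'=1-\varphi^2/4$ and $|\varphi|\le2$,

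$$|\varphi'(T_v\pm W_v)-\varphi'(T_v)|\le|E_v|\le3Z^{-2}.$$

The gate rows of $v$ contribute $hZs_v\{\varphi'(T_v+W_v)+\varphi'(T_v-W_v)\}$ to $D_{s_v}s_v$. The ladder rows contribute $O(h)$ by (14). The gate rows of other nodes contribute at most $4hs_v/Z\le4h$. Thus

$$D_{s_v}s_v=2hZs_v\varphi'(T_v)+O(h).\tag{16}$$

*The gates.* Suppose that $z_u\le q_v$ for all $u\in I(v)$. Then $K_vs_u\le1$ for these $u$, so $0\le T_v\le2$. Since $hZ\to\infty$ as $N\to\infty$, (16) gives $D_{s_v}s_v\ge\gamma$. Hence $r(D_{s_v}s_v)=0$, and (15) gives

$$z_v\ge1-\varepsilon-O(h)\ge1/2+\alpha .$$

Suppose instead that $z_u\ge q_v+\alpha$ for some $u\in I(v)$. Then $T_v\ge2^{\alpha N/6-1}\ge2N$, so $\varphi'(T_v)\le4Z^{-2}$. By (16), $D_{s_v}s_v=O(h)$. Hence $r(D_{s_v}s_v)=1-O(h)$, and (15) gives

$$z_v\le\varepsilon+O(h)\le1/2-\alpha .$$

Give $v$ the value 0 if $z_v\le1/2-\alpha$, the value 1 if $z_v\ge1/2+\alpha$, and the value $\bot$ otherwise. These are comparisons of $s_v$ with fixed rational powers of two, so they take polynomial time. For either threshold $q_v$, the two implications above show that $v$ obeys the NOT or NOR rule.

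Consider an original PURIFY gate. An input in $\{0,1\}$ is negated twice, so it is copied to both outputs. For an arbitrary input, $z_u\ge1/2$ gives $\bar v$ the value 0, and $z_u\le1/2$ gives $\bar v'$ the value 1. In either case one of $v,v'$ has a value in $\{0,1\}$. We have obtained a solution of the circuit. □

### 7.6 Proof of Theorem 4

Use the system of Section 7.3 and the data set of Section 7.4. The proof of (i) and (ii) applies to any network allowed in Section 7.3. Order the variables node by node, and within each node as $s^+,s^-,t^+,t^-,o^0,o^1$. By Lemma 1(a), the intercept stays at zero, and each update is a perturbed update with $e=0$.

Say that $\boldsymbol b\in\Omega$ *encodes* a bit at node $v$ if $\chi_v+4(\zeta_v^+-\zeta_v^-)/K$ is within $\alpha/2$ of that bit. Since $C_1>K$, any assignment of bits is encoded by a set with nonempty interior.

Suppose that a bit is encoded at every node, and update the six variables of node $v$. By (10), the new $\xi_v^\pm$, and then the new $\zeta_v^\pm$, are at most $2K/d+O(h)<C_1$ in absolute value. The new indicators are $O(h^{13})$. So the point stays in $\Omega$.

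By (9), $f_v$ changes by only $O(h)$ between the updates of $s_v^+$ and $s_v^-$. After the update of $t_v^-$, we therefore have $z_v=\Gamma_v(f_v)+O(h)$, where $f_v$ is the value before these updates. By (5) and (9), $\Gamma_v(f_v)$ is exactly the NOT or NOR of the input bits, or, for a node of PURIFY type, a copy of its input bit. Thus $v$ now encodes that bit, and errors do not accumulate. By Lemma 3, the next two updates select the indicator of this bit and set the other indicator to zero. The bits at the other nodes are unchanged.

A sweep therefore evaluates the nodes of the Boolean network in order, and the support records all the bits. A single NOT node with $I(v)=\{v\}$ gives period two with $p=6$.

For general $k$, take $k$ register nodes and an acyclic circuit of $O(k)$ NOT, NOR and copy nodes that adds one to the register modulo $2^k$. Copy nodes keep the fan-out at most two. List the circuit in topological order, followed by the register nodes, which copy its outputs.

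The support after a sweep is determined by the previous content of the register, and it displays the new content. So the supports run periodically through $2^k$ different sets. The iterates stay in the bounded set $\Omega$. They do not converge, because the lowest bit of the register changes at every sweep. □
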